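# Exact Conditions for Convergence in Norm of EM-Type Algorithms with Tame Constraints and Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when an EM-type algorithm converges monotonically in norm near a fixed point that may lie on a boundary or at a kink of the penalty. We assume that the smooth part of the M step objective is twice continuously differentiable, that the M step at the fixed point has a nondegenerate and well separated maximum, and that the constraint or penalty is tame, for example semialgebraic. Convexity, constraint qualifications and strict complementarity are not needed. For EM, some norm is contracted locally if and only if the penalized log-likelihood falls off at least quadratically. The best contraction factor over all norms then equals the root convergence factor. It is a constrained fraction of missing information, and a norm built from the missing information matrix attains it. Under the same assumptions we find the exact root convergence factor of constrained one-step-late algorithms. For general algorithms we give a sharp condition under which one norm survives all additional tame constraints. As an application we treat emission tomography with positive counts, allowing zero pixels, a rank-deficient system matrix and an anisotropic total variation penalty.

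*Key words and phrases:* Boundary fixed points, missing information, nonconvex constraints, norm reducing property, second-order epi-derivatives, tomographic imaging.

## 1. Introduction

The EM algorithm of Dempster, Laird and Rubin (1977) maximizes a likelihood by repeatedly maximizing a simpler function $Q(\theta,\bar\theta)$, formed at the current estimate $\bar\theta$. In many applications this M step carries a constraint, such as nonnegativity or low rank, or a nonsmooth penalty, such as total variation. The estimate then typically lies at a point where the M step objective is not differentiable. The iteration map need not have a Jacobian there, and the classical description of the rate by an eigenvalue does not apply.

Hero and Fessler (1995, Theorem 1) gave a sufficient condition for each iteration to reduce the distance to a fixed point by a constant factor in a given norm, and they identified the root convergence factor. Their theorem requires a twice differentiable objective whose maxima are interior. They named the exclusion of boundary maxima as a weakness of their method.

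Later work has relaxed this restriction in part. Nettleton (1999) and Jacobson and Fessler (2007) proved convergence theorems under constraints, and Noll (preprint) proved convergence of EM iterates under definability assumptions. Balakrishnan, Wainwright and Yu (2017) and Kunstner, Kumar and Schmidt (2021) obtained linear bounds from strong concavity conditions. Wang (2026) studies contraction at nondegenerate interior fixed points. The closest result is that of Douc and Le Corff (2023). For a convex constraint set, which need not be tame, they bound the root convergence factor when the mixed Hessian of $Q$ is symmetric and is dominated by the curvature of $Q$ on the whole affine hull of the set. Their lower bounds require the limit to be in the relative interior, or the set to be locally a manifold.

There is related work on proximal and projected gradient methods. Linear convergence, without exact constants, follows from quadratic growth or a Łojasiewicz inequality with exponent one half (Attouch and Bolte (2009), Drusvyatskiy and Lewis (2018)). Drusvyatskiy and Ioffe (2015) connected quadratic growth with an error bound for nonconvex semialgebraic functions. Exact rates are known when the iteration can be linearized (Liang, Fadili and Peyré (2017), Vu and Raich (2022)). For constrained least squares, Oymak, Recht and Soltanolkotabi (2018) gave a global upper bound in terms of a bilinear form maximized over a cone, with an extra factor of two for nonconvex sets. Our constant $\rho$ is a version of theirs that includes the curvature of the constraint.

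In this paper we remove the interior-maximum assumption and obtain conditions that are necessary as well as sufficient. For a smooth $Q$, a tame penalty and a nondegenerate M step, we find the optimal norm for EM and its exact contraction factor. The observed information may be singular or indefinite, the iteration map may be nondifferentiable or multivalued, and the constraint set may be singular at the limit. The results are local, and we do not compute the radius of the region of convergence.

The proof uses the second-order epi-derivatives of Rockafellar and Wets (1998, Chapter 13) to pass to a homogeneous limit of the M step. That limit is a nonlinear inverse power iteration, and we adapt the monotonicity of Rayleigh quotients familiar for such iterations (see Hein and Bühler (2010)). We then revisit the two examples of Hero and Fessler: the linear Gaussian model, now with constraints, and emission computed tomography (ECT), now with zero pixels and a nonsmooth penalty.

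## 2. An Archetype Algorithm with Constraints

Let $\Theta\subset\mathbb R^p$ be open, let $Q:\Theta\times\Theta\to\mathbb R$, and let $P:\Theta\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous. A constraint is imposed by setting $P=+\infty$ off the feasible set. We study all sequences satisfying

$$
\theta^{i+1}\in M(\theta^i),\qquad M(\bar\theta)=\operatorname*{argmax}_{\theta\in\Theta}\{Q(\theta,\bar\theta)-P(\theta)\}. \tag{1}
$$

The case $P=0$ is the A-algorithm of Hero and Fessler. Let $\theta^*\in M(\theta^*)$ be a fixed point with $P(\theta^*)<\infty$. We write $\Delta\theta=\theta-\theta^*$ and use $|\cdot|$ for the Euclidean norm. Our assumptions are the following.

**(i)** $Q$ is twice continuously differentiable near $(\theta^*,\theta^*)$.

**(ii)** $P$ is *tame*: its epigraph over some ball about $\theta^*$ is definable in an o-minimal structure on the real field.

**(iii)** For some $\kappa>0$ and all $\theta$ near $\theta^*$,
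$$
Q(\theta,\theta^*)-P(\theta)\le Q(\theta^*,\theta^*)-P(\theta^*)-\tfrac{\kappa}{2}|\Delta\theta|^2 .
$$
Moreover, each neighborhood of $\theta^*$ contains the set $\{\theta: Q(\theta,\bar\theta)-P(\theta)\ge Q(\theta^*,\bar\theta)-P(\theta^*)\}$ for all $\bar\theta$ close enough to $\theta^*$.

Assumption (ii) covers semialgebraic penalties and constraints. More generally it covers those defined in finitely many pieces from polynomials, exponentials, logarithms and restrictions of analytic functions to compact boxes. We use four standard facts (van den Dries and Miller (1996)):

- Infima, limits and other first-order constructions preserve definability.
- A definable subset of $\mathbb R$ is a finite union of points and intervals.
- A definable function of one variable is piecewise monotone and piecewise $C^1$.
- A definable family of nonempty sets has a definable selection.

Let $g=\nabla^{10}Q$, $A_1=-\nabla^{20}Q$ and $A_2=\nabla^{11}Q=(\partial^2Q/\partial\theta_j\partial\bar\theta_k)$, all evaluated at $(\theta^*,\theta^*)$. For EM, $A_1$ is the complete data information and $A_2$ is the missing information. At a boundary point $g$ need not vanish.

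Assumption (iii) concerns only the M step, and it implies that $M(\bar\theta)$ is nonempty for $\bar\theta$ near $\theta^*$. It is automatic if $\Theta$ and $P$ are convex, $Q(\cdot,\bar\theta)$ is concave and $A_1>0$. In that case $g$ is a subgradient of $P$ at $\theta^*$, so Taylor's formula gives the first condition. The second follows from continuity of $Q$ on a small sphere about $\theta^*$ and concavity outside it.

The *local contraction factor* of a norm is

$$
\alpha(\|\cdot\|)=\limsup_{\bar\theta\to\theta^*}\ \sup_{\theta\in M(\bar\theta)}\frac{\|\Delta\theta\|}{\|\Delta\bar\theta\|}. \tag{2}
$$

A *region of monotone convergence* is a ball $\{\|\Delta\theta\|<\delta\}$ for which there is an $a<1$ such that every sequence started in the ball satisfies $\|\Delta\theta^{i+1}\|\le a\|\Delta\theta^i\|$ for all $i\ge0$. Such a region exists exactly when $\alpha(\|\cdot\|)<1$.

**Definition 1.** The *curvature of the M step* is

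$$
q(u)=\liminf_{t\downarrow0,\ w\to u}q_t(w),\qquad
q_t(w)=w^TA_1w+\frac{2}{t^2}\{P(\theta^*+tw)-P(\theta^*)-t\,g^Tw\}. \tag{3}
$$

The *tangent M step* is $T(v)=\operatorname{argmin}_u\{\tfrac12q(u)-u^TA_2v\}$, and $\|T\|=\sup\{\|u\|:u\in T(v),\ \|v\|\le1\}$. With $\mathcal K=\{u:q(u)\le1\}$ and the convention $u_{n+1}=u_1$, put

$$
\rho=\max_{u,v\in\mathcal K}u^TA_2v,\qquad
\omega=\sup_{n\ge1}\ \max_{u_1,\dots,u_n\in\mathcal K}\ \prod_{k=1}^n|u_{k+1}^TA_2u_k|^{1/n}. \tag{4}
$$

The function $q$ is lower semicontinuous and satisfies $q(su)=s^2q(u)$ for $s>0$. By (iii), $q(u)\ge\kappa|u|^2$ and $q(0)=0$. Hence $\mathcal K$ is compact and contains $0$, and $T(v)$ is nonempty. In general $q$ is neither finite, convex nor even.

**Theorem 1.** *Let $\theta^*$ be a fixed point of (1) satisfying (i)–(iii).*

1. *For every norm, $\alpha(\|\cdot\|)\le\|T\|$. Equality holds if $A_2$ is nonsingular or if $T$ is single-valued. The latter is the case when $P$ is convex and $A_1>0$.*

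2. *The constant $\omega$ is the infimum of the numbers $a$ for which a single norm has $\alpha(\|\cdot\|)\le a$ under every tame lower semicontinuous penalty $P+\tilde P$ with $\tilde P\ge\tilde P(\theta^*)=0$. In particular, if $\omega<1$, some norm has a region of monotone convergence.*

3. *Suppose that $A_2$ is symmetric. Then $\alpha(\|\cdot\|)\ge\rho$ for every norm. If $\rho<1$, every sequence started near $\theta^*$ converges to it with $\limsup_i|\Delta\theta^i|^{1/i}\le\rho$. In that case $\lim_i|\Delta\theta^i|^{1/i}=\rho$ for every sequence started in a certain open set whose closure contains $\theta^*$.*

4. *Suppose that $A_2$ is symmetric and nonnegative definite. Then $\rho=\omega=\max_{u\in\mathcal K}u^TA_2u$. For all sufficiently small $\varepsilon>0$ the norm*
$$
\|u\|_\varepsilon=\max\{(u^TA_2u)^{1/2},\ \varepsilon|u|\} \tag{5}
$$
*has local contraction factor exactly $\rho$, the minimum over all norms. Thus a region of monotone convergence exists for some norm if and only if $\rho<1$.*

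When $P=0$ we have $T=A_1^{-1}A_2$, and part 1 gives the limiting form of the Hero–Fessler condition together with its converse. In general the nonlinear map $T$ takes the place of their error recursion. Part 3 covers the one-step-late (OSL) algorithm of Green (1990) under constraints, since its $A_2$ is the missing information minus the Hessian of the linearized smooth penalty. If $A_2>0$, the norm (5) is simply $(u^TA_2u)^{1/2}$ for small $\varepsilon$, whatever the constraint. For EM the condition $\rho<1$ can be read from the likelihood alone.

**Corollary 1.** *In addition to (i)–(iii), suppose that $Q(\theta,\bar\theta)=L(\theta)+H(\theta,\bar\theta)$ for $\theta,\bar\theta$ near $\theta^*$, where $L$ is twice continuously differentiable and $H(\theta,\bar\theta)\le H(\bar\theta,\bar\theta)$. Put $\Phi=L-P$. Then part 4 applies, and a region of monotone convergence exists for some norm if and only if*
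$$
\Phi(\theta)\le\Phi(\theta^*)-c|\Delta\theta|^2\quad\text{for some }c>0\text{ and all }\theta\text{ near }\theta^*. \tag{6}
$$

**Proof of Theorem 1.** *Step 1: the rescaled M step.* We first establish the following statement.

**(L)** If $t_n\downarrow0$, $v_n\to v$ and $\theta_n\in M(\theta^*+t_nv_n)$, then $u_n=\Delta\theta_n/t_n$ is bounded and all its cluster points lie in $T(v)$.

Fix $u$ and $r>0$. The extended-real function $t\mapsto\inf_{|w-u|<r}q_t(w)$ is definable for small $t$, so it has a limit as $t\downarrow0$. The supremum of these limits over $r$ is $q(u)$. Thus $q$ is definable. A diagonal choice also gives, for every $u$ and every sequence $t_n\downarrow0$, points

$$
w_n\to u\quad\text{with}\quad\limsup_n q_{t_n}(w_n)\le q(u). \tag{7}
$$

By (i), near $(\theta^*,\theta^*)$ we have
$$
|Q(\theta,\bar\theta)-Q(\theta^*,\bar\theta)-Q(\theta,\theta^*)+Q(\theta^*,\theta^*)|\le c_1|\Delta\theta|\,|\Delta\bar\theta| .
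$$
Let $\theta\in M(\bar\theta)$ with $\bar\theta$ close to $\theta^*$. By (iii), $\theta$ is also close to $\theta^*$. Comparing it with $\theta^*$ in the M step gives $\tfrac\kappa2|\Delta\theta|^2\le c_1|\Delta\theta||\Delta\bar\theta|$, that is,

$$
|\Delta\theta|\le(2c_1/\kappa)\,|\Delta\bar\theta| . \tag{8}
$$

Hence $u_n$ is bounded.

For $\theta=\theta^*+tu$ and $\bar\theta=\theta^*+tv$, Taylor's formula gives
$$
\{Q(\theta^*,\bar\theta)-P(\theta^*)\}-\{Q(\theta,\bar\theta)-P(\theta)\}=t^2\{\tfrac12q_t(u)-u^TA_2v+o(1)\},
$$
uniformly for bounded $u$ and $v$. Suppose $u_n\to u$ along a subsequence. Given any $z$, compare $\theta_n$ with $\theta^*+t_nz_n$, where $z_n\to z$ is chosen as in (7). In the limit,
$$
\tfrac12q(u)-u^TA_2v\le\tfrac12q(z)-z^TA_2v .
$$
This proves (L).

*Step 2: identities for the tangent step.* Define $\sigma(v)=\max_{w\in\mathcal K}w^TA_2v$. This function is nonnegative, continuous and positively homogeneous, and $\max_{\mathcal K}\sigma=\rho$.

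Any $u$ with $q(u)<\infty$ can be written as $u=sw$, where $s=q(u)^{1/2}$ and $w\in\mathcal K$. We take $w=0$ if $u=0$. Then
$$
\tfrac12q(u)-u^TA_2v=\tfrac12s^2-s\,w^TA_2v\ \ge\ \tfrac12s^2-s\,\sigma(v)\ \ge\ -\tfrac12\sigma(v)^2 .
$$
The last value is attained at $\sigma(v)w_0$, where $w_0$ is a maximizer in the definition of $\sigma(v)$. So for $u\in T(v)$ both inequalities are equalities. This forces $s=\sigma(v)$ and $w^TA_2v=s$. Consequently every $u\in T(v)$ satisfies

$$
q(u)=u^TA_2v=\sigma(v)^2,\qquad u=ww^TA_2v\ \text{ for some }w\in\mathcal K, \tag{9}
$$

$$
\sqrt\kappa\,|u|\le\sigma(v),\qquad\sigma(u)\le\rho\,\sigma(v). \tag{10}
$$

*Step 3: proof of part 1.* Apply (L) to a sequence attaining the upper limit in (2), with $t_n=\|\Delta\bar\theta_n\|$. This gives $\alpha(\|\cdot\|)\le\|T\|$. Applying (L) with $v_n=v$ shows that

$$
\text{for each }v\text{ there is a }u\in T(v)\text{ with }\|u\|\le\alpha(\|\cdot\|)\,\|v\| . \tag{11}
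$$

Equality follows if $T$ is single-valued. If $P$ is convex, then (3) and (7) show that $q(u)-u^TA_1u$ is convex. If also $A_1>0$, then $q$ is strongly convex and $T$ is single-valued.

Now let $A_2$ be nonsingular and let $u\in T(v)$. Choose $\ell$ of dual norm one with $\ell^Tu=\|u\|$. For $s>0$ put $v_s=v+sA_2^{-1}\ell$, and take $u_s\in T(v_s)$ as in (11). Adding the inequalities that express the minimality of $u$ and of $u_s$ gives $(u_s-u)^TA_2(v_s-v)\ge0$. Therefore
$$
\|u\|=\ell^Tu\le\ell^Tu_s\le\alpha(\|\cdot\|)\,\|v_s\|.
$$
Letting $s\downarrow0$ proves equality.

*Step 4: proof of part 2.* For a bounded family of square matrices, the following two numbers are equal (Rota and Strang (1960), Berger and Wang (1992)):

- the infimum, over vector norms, of the supremum of the induced norms of the members;
- the supremum, over $n$ and over products of $n$ members, of the $n$th root of the spectral radius.

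Apply this to $\{ww^TA_2:w\in\mathcal K\}$. A product of $n$ members has rank at most one and trace $\prod_kw_{k+1}^TA_2w_k$, with cyclic indices. The second number is therefore $\omega$.

For $a>\omega$ there is thus a norm in which every member has induced norm at most $a$. By (9) and part 1, $\alpha(\|\cdot\|)\le a$. Adding $\tilde P$ preserves the fixed point and (iii), and can only shrink $\mathcal K$. So the same bound holds for $P+\tilde P$.

Conversely, suppose that one norm has factor at most $a$ under all these penalties. Fix $w$ with $q(w)=1$, and let $d(u)$ be the Euclidean distance from $u$ to the ray $\{sw:s\ge0\}$. The penalty $\tilde P(\theta)=\tfrac m2d(\Delta\theta)^2$ is semialgebraic and changes $q$ to $q+md^2$. By (11), for each $v$ there is a $u_m$ with $\|u_m\|\le a\|v\|$ and
$$
\tfrac12q(u_m)+\tfrac m2d(u_m)^2-u_m^TA_2v\le\min_{s\ge0}\{\tfrac12s^2-s\,w^TA_2v\}.
$$
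As $m\to\infty$, every cluster point of $u_m$ lies on the ray. By lower semicontinuity it equals $\max(w^TA_2v,0)\,w$. Using both $v$ and $-v$, we get $\|ww^TA_2v\|\le a\|v\|$. This extends to all $w\in\mathcal K$ by scaling. Hence $\omega\le a$.

*Step 5: the upper bound in part 3.* Put $N(v)=\max\{\sigma(v),\varepsilon|v|\}$. By (10), every $u\in T(v)$ satisfies
$$
N(u)\le\max\{\rho,\varepsilon/\sqrt\kappa\}\,N(v).
$$
The function $N$ need not be even. However, the first argument of Step 3 uses only continuity, positive homogeneity and positivity off the origin, so it applies to $N$. If $\rho<1$, sequences started near $\theta^*$ therefore converge, and they stay within a constant multiple of their initial distance from $\theta^*$. Letting $\varepsilon\downarrow0$ gives $\limsup_i|\Delta\theta^i|^{1/i}\le\rho$. This completes part 3 when $\rho=0$.

*Step 6: the lower bounds in part 3.* Let $A_2$ be symmetric and $\rho>0$. We must show that the errors in (L) cannot accumulate and carry all sequences into faster directions. Consider the definable set
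$$
E=\{r:\ r=u^TA_2w=\sigma(u)=\sigma(w)\text{ for some }u,w\in\mathcal K\}.
$$
We claim that $E$ is finite. Otherwise it contains an interval, and on a subinterval there are $C^1$ selections $u(r),w(r)$ of such pairs. Both $s\mapsto u(s)^TA_2w(r)$ and, by symmetry, $s\mapsto u(r)^TA_2w(s)$ are maximal at $s=r$. Differentiating $u(r)^TA_2w(r)=r$ then gives $0=1$, a contradiction.

Fix $\gamma\in(0,\rho)$ with $E\cap[\gamma,\rho)=\emptyset$, and put $\eta=\gamma\sqrt\kappa/2$. Call a step from $\bar\theta\ne\theta^*$ to $\theta\in M(\bar\theta)$ *slow* if
$$
\sigma(\Delta\bar\theta)\ge\eta|\Delta\bar\theta|\qquad\text{and}\qquad\sigma(\Delta\theta)\ge\gamma\,\sigma(\Delta\bar\theta).
$$

Take any sequence of triples of consecutive iterates whose first steps are slow and whose first points tend to $\theta^*$. In each triple, divide the three errors by the Euclidean length of the first. By (L), a subsequence converges to some $(v,u,z)$ with $u\in T(v)$, $z\in T(u)$ and $\sigma(v)\ge\eta$. Put
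$$
r=\sigma(u)/\sigma(v)\in[\gamma,\rho],\qquad r'=\sigma(z)/\sigma(u).
$$
By (9), the vectors $\hat u=u/\sigma(v)$ and $\hat z=z/\sigma(u)$ belong to $\mathcal K$, and
$$
\sigma(\hat u)=r=\hat z^TA_2\hat u=\hat u^TA_2\hat z\le\sigma(\hat z)=r' .
$$
If $r'=r$, then $r\in E$ and so $r=\rho$. We have shown that

$$
r'\ge r,\quad\text{with equality only if }r=\rho . \tag{12}
$$

In particular $r'>\gamma$. Also, (10) gives $\sigma(u)\ge\gamma\sqrt\kappa|u|>\eta|u|$. Both inequalities are strict, so the second steps along the subsequence are eventually slow. It follows that there is a neighborhood $U$ of $\theta^*$ such that a slow step starting in $U$ can be followed only by a slow step.

Next we find slow initial steps. Choose $v_0\in\mathcal K$ with $\sigma(v_0)=\rho$. Then $\sigma(v_0)>\eta|v_0|$. By symmetry and (9), every $u\in T(v_0)$ satisfies
$$
\sigma(u)\ge v_0^TA_2u=\rho^2>\gamma\,\sigma(v_0).
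$$
By (L), there is a $\delta>0$ such that every step from the open set
$$
V=\{\theta^*+tv:\ 0<t<\delta,\ |v-v_0|<\delta\}
$$
is slow.

Fix $n$ and start at $\theta^*+tv_0$. By (8), the first $n$ iterates are within $O(t)$ of $\theta^*$ as $t\downarrow0$. Hence $\sigma(\Delta\theta^n)\ge\gamma^nt\rho$ for small $t$. For any norm we have $\sigma\le c_2\|\cdot\|$, so letting $t\downarrow0$ gives
$$
\gamma^n\rho\le c_2\,\alpha(\|\cdot\|)^n\|v_0\| .
$$
Letting $n\to\infty$ and then $\gamma\uparrow\rho$ proves $\alpha(\|\cdot\|)\ge\rho$.

Finally, let $\rho<1$. By Step 5 we may reduce $\delta$ so that every sequence started in $V$ stays in $U$ and converges. All its steps are then slow. Put $r_i=\sigma(\Delta\theta^{i+1})/\sigma(\Delta\theta^i)$ and $r_-=\liminf r_i$. Take a limit of triples along a subsequence on which $r_{i+1}\to r_-$. Then $r_-=r'\ge r\ge r_-$, so (12) gives $r_-=\rho$. Every cluster point of $r_i$ is at most $\rho$, and hence $r_i\to\rho$. Since $\sigma(\Delta\theta^i)/|\Delta\theta^i|$ is bounded above and is at least $\eta$, we conclude that $|\Delta\theta^i|^{1/i}\to\rho$.

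*Step 7: proof of part 4.* Write $|u|_*=(u^TA_2u)^{1/2}$. The Cauchy–Schwarz inequality in (4) gives $\rho=\omega=\max_{\mathcal K}|u|_*^2$. Thus $|u|_*^2\le\rho\,q(u)$ whenever $q(u)<\infty$. For $u\in T(v)$, identity (9) now gives
$$
|u|_*^2\le\rho\,u^TA_2v\le\rho\,|u|_*|v|_* .
$$
Therefore
$$
|u|_*\le\rho|v|_*,\qquad\kappa|u|^2\le q(u)\le|u|_*|v|_*\le\rho|v|_*^2 .
$$
It follows that $\|u\|_\varepsilon\le\rho\|v\|_\varepsilon$ if $\varepsilon^2\le\kappa\rho$, and for every $\varepsilon$ if $\rho=0$. Parts 1 and 3 finish the proof. ∎

**Proof of Corollary 1.** Since $\bar\theta$ maximizes $H(\cdot,\bar\theta)$ locally, $\nabla^{10}H(\bar\theta,\bar\theta)=0$. Differentiating this identity shows that $A_2=-\nabla^{20}H(\theta^*,\theta^*)$, which is symmetric and nonnegative definite. It also follows that $g=\nabla L(\theta^*)$ and $A_1-A_2=-\nabla^2L(\theta^*)$. Hence
$$
q(u)-u^TA_2u=\liminf_{t\downarrow0,\ w\to u}\ 2t^{-2}\{\Phi(\theta^*)-\Phi(\theta^*+tw)\}.
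$$
By compactness of the unit sphere, (6) holds exactly when the right side is positive for all $u\ne0$. By homogeneity and compactness of $\mathcal K$, the left side is positive for all $u\ne0$ exactly when $\rho<1$. ∎

Part 2 has a convenient consequence when $P$ is convex and $A_1>0$. Let $B=A_1^{-1/2}A_2A_1^{-1/2}$, which need not be symmetric. Then

$$
\omega\le\max\{|z^HBz|:\ z\in\mathbb C^p,\ |z|=1\}. \tag{13}
$$

To see this, note that $q(u)\ge u^TA_1u$, so the vectors $x_k=A_1^{1/2}u_k$ formed from (4) have length at most one. Traverse the cycle twice and change signs so that all factors $x_{k+1}^TBx_k$ are nonnegative. Their geometric mean is at most their arithmetic mean. A discrete Fourier expansion of the cycle and Parseval's identity bound the latter by the right side of (13).

## 3. Examples

We apply Theorem 1 to two statistical models and then examine its hypotheses.

### 3.1. Constrained linear Gaussian model

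Let $Y=G\theta+W$, where $W$ is zero mean Gaussian with covariance $\Lambda>0$, and put $F_Y=G^T\Lambda^{-1}G$. We make no assumption on the rank of $G$. For linear Gaussian complete data with information $F_X>0$, where $F_X\ge F_Y$, the EM algorithm has
$$
Q(\theta,\bar\theta)=\theta^T(F_X-F_Y)\bar\theta+\theta^TG^T\Lambda^{-1}Y-\tfrac12\theta^TF_X\theta .
$$
Thus $A_1=F_X$ and $A_2=F_X-F_Y$. We restrict the M step to a closed tame set $\Omega$.

Suppose first that $Y=G\theta^*$ for a nonisolated point $\theta^*$ of $\Omega$. Then $g=0$, and (iii) follows from
$$
Q(\theta,\bar\theta)-Q(\theta^*,\bar\theta)=\Delta\theta^TA_2\Delta\bar\theta-\tfrac12\Delta\theta^TF_X\Delta\theta .
$$
By (3), $q(u)=u^TF_Xu$ on the tangent cone $\mathcal C$ of $\Omega$ at $\theta^*$, and $q=\infty$ elsewhere. Part 4 gives

$$
\rho=1-\min_{u\in\mathcal C\setminus\{0\}}\frac{u^TF_Yu}{u^TF_Xu}. \tag{14}
$$

A region of monotone convergence therefore exists exactly when $\mathcal C$ meets the null space of $G$ only at the origin.

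For instance, let $\theta$ be a partially observed matrix and let $\Omega$ be the set of matrices of rank at most $r$. With $F_X=I$ and $\Lambda=I$, EM fills in the missing entries and truncates the singular value decomposition. Suppose that $\theta^*$ fits the data and has rank $s<r$, with $r$ less than both matrix dimensions. Then $\Omega$ is neither convex nor a manifold near $\theta^*$. Its tangent cone is
$$
\mathcal C=\{u:\operatorname{rank}(U_\perp^TuV_\perp)\le r-s\},
$$
where $U_\perp$ and $V_\perp$ are orthonormal bases of the left and right null spaces of $\theta^*$ (Schneider and Uschmajew (2015)). By (14), $\rho$ is the largest fraction of its squared Frobenius norm that a matrix in $\mathcal C$ can place on the missing entries.

When the residual is not zero, the curvature of $\Omega$ enters. Let $F_X=I$ and let $\Omega$ be the unit ball, with $|\theta^*|=1$ and $g=\lambda\theta^*$ for some $\lambda>0$. Then (3) gives $q(u)=(1+\lambda)|u|^2$ for $u\perp\theta^*$, and $q=\infty$ otherwise. Hence $\rho\le1/(1+\lambda)<1$ regardless of the rank of $G$.

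### 3.2. ECT image reconstruction with zero pixels

Let the counts $Y_d$ be independent Poisson variables with means $\mu_d(\theta)=\sum_ba_{db}\theta_b$, where $\theta\ge0$. Assume that every observed count is positive and that the nonnegative system matrix $(a_{db})$ has no zero row or column. Let $L$ be the log-likelihood, and let
$$
P(\theta)=\sum_{b<c}\beta_{bc}|\theta_b-\theta_c|,\qquad\beta_{bc}=\beta_{cb}\ge0 .
$$
The complete data of Shepp and Vardi (1982) give
$$
Q(\theta,\bar\theta)=\sum_b\{\bar\theta_be_b(\bar\theta)\ln\theta_b-a_b\theta_b\},\qquad
e_b(\bar\theta)=\sum_d\frac{Y_da_{db}}{\mu_d(\bar\theta)},\quad a_b=\sum_da_{db},
$$
with $0\ln0=0$. In this subsection all points in (1) and (2) range over the nonnegative orthant.

Let $\theta^*$ maximize $L-P$. Then every $\mu_d(\theta^*)$ is positive, and so is $e_b=e_b(\theta^*)$. Let $Z$ be the set of zero pixels of $\theta^*$ and $F$ the set of positive pixels, and write $\theta=(x,y)$ accordingly. Assumption (i) fails on $Z$, where the complete data information is infinite. There we use the scaling argument of Step 2 with homogeneity of degree one.

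For the zero pixels define $|x|_e=\sum_{b\in Z}e_b|x_b|$ and
$$
h(x)=\sum_{b\in Z}\Big(a_b-\sum_{c\in F}\beta_{bc}\Big)x_b+\sum_{b<c;\ b,c\in Z}\beta_{bc}|x_b-x_c|,\qquad
\rho_Z=\max_{\emptyset\ne S\subset Z}\frac{|\mathbf 1_S|_e}{h(\mathbf 1_S)} .
$$
Optimality of $\theta^*$ in the directions $(x,0)$ gives $h(x)\ge|x|_e$ for $x\ge0$. Hence $\rho_Z\le1$.

For the positive pixels let $P_F(y)=P(0,y)$, with directional derivative $P_F'(y^*;u)$, and define
$$
\mathcal C=\Big\{u\in\mathbb R^F:P_F'(y^*;u)=\sum_{b\in F}(e_b-a_b)u_b\Big\},\qquad
\rho_F=\max_{u\in\mathcal C\setminus\{0\}}\Big(1-\frac{u^TJu}{u^TDu}\Big).
$$
Here $D=\operatorname{diag}_{b\in F}(e_b/\theta_b^*)$ and $J_{bc}=\sum_dY_da_{db}a_{dc}/\mu_d(\theta^*)^2$ for $b,c\in F$. A maximum over an empty set is taken to be zero.

**Theorem 2.** *For the penalized ECT EM algorithm just described, the infimum of $\alpha(\|\cdot\|)$ over all norms is $\max(\rho_Z,\rho_F)$. It is approached as $\tau\downarrow0$ by the norms*
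$$
\|(x,u)\|=|x|_e+\tau\|u\|_\varepsilon , \tag{15}
$$
*where $\|\cdot\|_\varepsilon$ is (5) with $A_2=D-J$ and $\varepsilon$ small. A region of monotone convergence exists for some norm if and only if $\rho_Z<1$ and no nonzero $u\in\mathcal C$ satisfies $\sum_{b\in F}a_{db}u_b=0$ for all $d$.*

**Proof.** For $b\in Z$ and $c\in F$, replace $|\theta_b-\theta_c|$ by $\theta_c-\theta_b$. This can only increase the M step objective, and it leaves the objective unchanged near $\theta^*$. With $w_b=\bar\theta_be_b(\bar\theta)$, the modified M step separates into
$$
\max_{x\ge0}\Big\{\sum_{b\in Z}w_b\ln x_b-h(x)\Big\}
\qquad\text{and}\qquad
\max_{y>0}\Big\{\sum_{b\in F}(w_b\ln y_b-a_by_b)-P_F(y)\Big\}.
$$
Both maxima are attained, at $x^+$ and $y^+$ say. The estimates below show that $(x^+,y^+)\to\theta^*$ as $\bar\theta\to\theta^*$. For $\bar\theta$ near $\theta^*$, the modified and original M steps therefore have the same solutions.

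For $x\ge0$ we have $h(x)=\int_0^\infty h(\mathbf 1_{\{x>s\}})\,ds$, and the same identity holds for $|x|_e$. Hence $|x|_e\le\rho_Zh(x)$. Optimizing over multiples of $x^+$ gives $h(x^+)=\sum_{b\in Z}w_b$. Thus

$$
|x^+|_e\le(\rho_Z+o(1))\,|\bar x|_e\qquad\text{as }\bar\theta\to\theta^*. \tag{16}
$$

The second problem is concave, and strongly concave near $y^*$. Its solution is unique, equals $y^*$ when $\bar\theta=\theta^*$, and is locally Lipschitz in $(w_b)_{b\in F}$. Consequently $y^+(\bar x,\bar y)=y^+(0,\bar y)+O(|\bar x|_e)$.

The map $\bar y\mapsto y^+(0,\bar y)$ is an algorithm (1) on $(0,\infty)^F$ that satisfies (i)–(iii). Its matrices are $A_1=D$ and $A_2=D-J$. The latter is nonnegative definite, because
$$
\Big(\sum_{b\in F}a_{db}u_b\Big)^2\le\mu_d(\theta^*)\sum_{b\in F}a_{db}u_b^2/\theta_b^* .
$$
Since $P_F$ is convex and piecewise linear, (3) gives $q(u)=u^TDu$ on $\mathcal C$ and $q=\infty$ elsewhere. The constant $\rho$ of this algorithm is therefore $\rho_F$, and part 4 of Theorem 1 yields

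$$
\|y^+-y^*\|_\varepsilon\le(\rho_F+o(1))\|\bar y-y^*\|_\varepsilon+c_3|\bar x|_e . \tag{17}
$$

By (16) and (17), the norm (15) has factor at most $\max(\rho_Z+c_3\tau,\rho_F)$.

For the lower bounds, note first that the face $x=0$ is invariant near $\theta^*$. Part 3 of Theorem 1, applied on that face, shows that every norm has factor at least $\rho_F$.

Now suppose that $Z$ is nonempty. Let $S$ attain $\rho_Z$ and let $\bar x>0$, so that $x^+>0$. Compare $x^+$ with $x^++s\mathbf 1_S$ as $s\downarrow0$. Subadditivity of $h$ gives
$$
\sum_{b\in S}\frac{w_b}{x_b^+}\le h(\mathbf 1_S)=\frac{|\mathbf 1_S|_e}{\rho_Z}.
$$
Put $\Gamma(x)=\prod_{b\in S}x_b^{\,e_b/|\mathbf 1_S|_e}$. The inequality of arithmetic and geometric means gives $\Gamma(x^+)\ge(\rho_Z-o(1))\Gamma(\bar x)$. Since $\Gamma(x)\le|x|$, every positive sequence converging to $\theta^*$ has $\liminf_i|\Delta\theta^i|^{1/i}\ge\rho_Z$. A norm with factor below $\rho_Z\le1$ would make positive sequences started near $\theta^*$ converge faster than this. So every norm has factor at least $\rho_Z$.

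The last assertion follows because $\rho_F<1$ exactly when $u^TJu>0$ on $\mathcal C\setminus\{0\}$. ∎

Without a penalty, $\rho_Z=\max_{b\in Z}e_b/a_b$ and $\mathcal C=\mathbb R^F$. If $Z$ is also empty, we recover the constant in Theorem 2 of Hero and Fessler (1995).

### 3.3. Three counterexamples

Each of the following examples has $\theta^*=0$.

*The complete data norm can fail at a boundary.* Let $p=2$, impose $\theta_2\ge0$, and take
$$
Q(\theta,\bar\theta)=-\tfrac12|\theta|^2+\theta^TA_2\bar\theta-\theta_2,\qquad
A_2=\begin{pmatrix}1/2&2\\2&8\end{pmatrix}.
$$
This has the form required by Corollary 1, with $H=\theta^TA_2\bar\theta-\tfrac12\theta^TA_2\theta$. Near the origin, $M(\bar\theta)=(\bar\theta_1/2+2\bar\theta_2,\,0)$. The norm $(u^TA_1u)^{1/2}=|u|$, which Hero and Fessler use at interior points, is doubled at the feasible points $(0,t)$. The spectral radius of $A_1^{-1}A_2$ is $17/2$, so the domination condition of Douc and Le Corff also fails. Nevertheless $\rho=1/2$, and the norm (5) is contracted by this factor.

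*Nonnegative definiteness is needed in part 4.* Let $p=1$, $Q=-\theta^2/2-2\theta\bar\theta$ and $P=\tfrac72\max(\theta,0)^2$. This is an OSL algorithm in which the penalty $\theta^2$ has been linearized. It multiplies positive points by $-2$ and negative points by $-1/4$. Its root convergence factor is $\rho=1/\sqrt2$, as part 3 asserts, but every norm has local contraction factor $2$.

*Tameness cannot be replaced by convexity.* Let $f(\theta)=\theta^2\{2+\sin(4\ln|\theta|)\}$, with $f(0)=0$. This function is $C^1$ and has $f''>-15$ off the origin, so $P=f+8\theta^2$ is convex. Take $L=8\theta^2$ and $Q=L-9(\theta-\bar\theta)^2$. Then (i), (iii) and (6) hold. However, every zero of
$$
f'(\theta)=\theta\{4+2\sin(4\ln|\theta|)+4\cos(4\ln|\theta|)\}
$$
is a fixed point. These zeros accumulate at the origin, so there is no region of convergence.

## 4. Concluding Comments

Under assumptions (i)–(iii), local monotone convergence of EM in some norm is equivalent to quadratic decrease of the penalized log-likelihood, and the missing information supplies an optimal norm. The norm reducing check on implementations proposed by Hero and Fessler can therefore be used with tame constraints and penalties. Forming the norm (5) requires only $A_2$ and a small $\varepsilon$, and no knowledge of which constraints are active.

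Several cases remain outside the analysis. The radius of the region depends on the speed of convergence in (3), which we have not estimated. For EM with $\rho=1$, Theorem 1 rules out a uniform geometric contraction but does not give the slower rate, such as those found by Dwivedi et al. (2020) for over-specified mixtures. Boundary points with infinite complete data information are treated only for the ECT model of Section 3.2. We have not considered algorithms such as SAGE, in which $Q$ changes with the iteration.

## References

Attouch, H. and Bolte, J. (2009). On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. *Math. Program.* **116**, 5–16.

Balakrishnan, S., Wainwright, M. J. and Yu, B. (2017). Statistical guarantees for the EM algorithm: From population to sample-based analysis. *Ann. Statist.* **45**, 77–120.

Berger, M. A. and Wang, Y. (1992). Bounded semigroups of matrices. *Linear Algebra Appl.* **166**, 21–27.

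Dempster, A. P., Laird, N. M. and Rubin, D. B. (1977). Maximum likelihood from incomplete data via the EM algorithm. *J. Roy. Statist. Soc. Ser. B* **39**, 1–38.

Douc, R. and Le Corff, S. (2023). Asymptotic convergence of iterative optimization algorithms. arXiv:2302.12544.

Drusvyatskiy, D. and Ioffe, A. D. (2015). Quadratic growth and critical point stability of semi-algebraic functions. *Math. Program.* **153**, 635–653.

Drusvyatskiy, D. and Lewis, A. S. (2018). Error bounds, quadratic growth, and linear convergence of proximal methods. *Math. Oper. Res.* **43**, 919–948.

Dwivedi, R., Ho, N., Khamaru, K., Wainwright, M. J., Jordan, M. I. and Yu, B. (2020). Singularity, misspecification and the convergence rate of EM. *Ann. Statist.* **48**, 3161–3182.

Green, P. J. (1990). On use of the EM algorithm for penalized likelihood estimation. *J. Roy. Statist. Soc. Ser. B* **52**, 443–452.

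Hein, M. and Bühler, T. (2010). An inverse power method for nonlinear eigenproblems with applications in 1-spectral clustering and sparse PCA. *Adv. Neural Inf. Process. Syst.* **23**.

Hero, A. O. and Fessler, J. A. (1995). Convergence in norm for alternating expectation-maximization (EM) type algorithms. *Statist. Sinica* **5**, 41–54.

Jacobson, M. W. and Fessler, J. A. (2007). An expanded theoretical treatment of iteration-dependent majorize-minimize algorithms. *IEEE Trans. Image Process.* **16**, 2411–2422.

Kunstner, F., Kumar, R. and Schmidt, M. (2021). Homeomorphic-invariance of EM: Non-asymptotic convergence in KL divergence for exponential families via mirror descent. *Proc. AISTATS*. arXiv:2011.01170.

Liang, J., Fadili, J. and Peyré, G. (2017). Activity identification and local linear convergence of forward–backward-type methods. *SIAM J. Optim.* **27**, 408–437.

Nettleton, D. (1999). Convergence properties of the EM algorithm in constrained parameter spaces. *Canad. J. Statist.* **27**, 639–648.

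Noll, D. Convergence of the EM algorithm via proximal techniques. Preprint, Université de Toulouse.

Oymak, S., Recht, B. and Soltanolkotabi, M. (2018). Sharp time–data tradeoffs for linear inverse problems. *IEEE Trans. Inform. Theory* **64**, 4129–4158.

Rockafellar, R. T. and Wets, R. J.-B. (1998). *Variational Analysis*. Springer, Berlin.

Rota, G.-C. and Strang, G. (1960). A note on the joint spectral radius. *Indag. Math.* **22**, 379–381.

Schneider, R. and Uschmajew, A. (2015). Convergence results for projected line-search methods on varieties of low-rank matrices via Łojasiewicz inequality. *SIAM J. Optim.* **25**, 622–646.

Shepp, L. A. and Vardi, Y. (1982). Maximum likelihood reconstruction for emission tomography. *IEEE Trans. Med. Imaging* **1**, 113–122.

van den Dries, L. and Miller, C. (1996). Geometric categories and o-minimal structures. *Duke Math. J.* **84**, 497–540.

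Vu, T. and Raich, R. (2022). On asymptotic linear convergence of projected gradient descent for constrained least squares. *IEEE Trans. Signal Process.* **70**, 4061–4076.

Wang, Q. (2026). Expectation-maximization as a spectrally governed relaxation flow. arXiv:2605.07818.
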